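\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\gen}{gen}

\title{On the number of generators of toric ideals of well-formed neural codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural code records which groups of place cells fire together. Hoch, Muthiah, and Obatake used cubics in the toric ideal of a well-formed code to give sufficient conditions for the code to be 1- or 2-inductively pierced, and they proposed reading these conditions from a generating set. Here we determine how large a generating set may have to be. For well-formed codes of $n$ convex place fields in the plane whose boundaries meet pairwise in at most $s\ge2$ points, the number of generators needed in the worst case is $(n\min\{s,n\})^{(1/4+o(1))n^2}$. In particular, unit discs can require $n^{(1/4+o(1))n^2}$ generators. Convex sets can require $n^{(1/2+o(1))n^2}$, which is also the worst case among all binary codes of length $n$.
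\end{abstract}

\section{Introduction}

Place cells, first described by O'Keefe and Dostrovsky \cite{OD}, are neurons that fire while an animal is in a particular region, called a place field. The firing patterns of $n$ such cells form a neural code, and one would like to draw the place fields from the code alone. Gross, Obatake, and Youngs \cite{GOY} approached this problem through inductively pierced codes and introduced the toric ideal of a code as a way to recognize them. Among well-formed codes, they showed that this ideal is zero exactly for 0-inductively pierced codes and is generated by quadratics for 1-inductively pierced codes.

Hoch, Muthiah, and Obatake \cite{HMO} then gave sufficient conditions for a well-formed convex code in the plane to be 1- or 2-inductively pierced, in terms of certain cubics in the toric ideal. Their conditions refer to the whole ideal, and they proposed strengthening them by detecting the cubics from an arbitrary generating set. Later work describes generators for special families. Beer et al.\ \cite{Beer} found the indispensable binomials of several classes of codes, all of them quadratic, and Lienkaemper \cite{L} conjectured that inductively pierced codes have quadratic Gr\"obner bases. Inductively pierced codes have also been characterized by means of a different ideal \cite{CJYZ}. Outside neuroscience, toric ideals of $0/1$ matrices are known to be arbitrarily complicated \cite{DO,PTV}, but those constructions do not concern well-formed codes.

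In this paper, we find the limit of any approach that begins with a generating set. Theorem~\ref{main} shows that well-formed codes of $n$ convex place fields, with boundaries meeting pairwise in at most $s\ge 2$ points, need
\[
(n\min\{s,n\})^{(1/4+o(1))n^2}
\]
generators in the worst case. For $s=2$ this is attained by unit discs, whose codes have at most $n^2$ codewords. For $s\ge n$ it matches the worst case among all codes (Corollary~\ref{all}). We know of no earlier determination of this exponent even for unrestricted $0/1$ matrices.

Section 2 collects definitions and the published results that we use. Section 3 contains the proofs, and Section 4 returns to the identification of pierced codes.

\section{Background}

Our terminology is that of \cite{GOY,HMO}. Logarithms are natural.

\begin{defn}
A \emph{neural code} on $n$ neurons is a set $\C\subseteq\{0,1\}^n$ containing the zero word. Let $U_1,\dots,U_n\subset\R^2$ be interiors of simple closed curves, called \emph{place fields}. The \emph{zone} of a word $c$ is the set of points that lie in $U_i$ exactly when $c_i=1$. The place fields \emph{realize} $\C$ if $\C$ is the set of words with nonempty zones. The realization is \emph{well-formed} if any two boundaries meet in finitely many points and cross at each, no point lies on three boundaries, and every zone is connected.
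\end{defn}

\begin{defn}
Fix any field $\mathbb K$. The \emph{toric ideal} $I_\C$ is the kernel of
\[
\mathbb K[p_c\mid c\in\C\setminus\{0\}]\longrightarrow\mathbb K[x_1,\dots,x_n],\qquad p_c\mapsto\prod_i x_i^{c_i}.
\]
We write $\gen(\C)$ for the least size of a generating set of $I_\C$.
\end{defn}

In \cite{HMO} there is also a variable $p_0$, which maps to $1$. Including it changes $\gen(\C)$ by at most one.

\begin{defn}
A \emph{fiber} is the set of all monomials with a given image. If a fiber consists of exactly two monomials, and these are coprime, their difference is called \emph{indispensable}. We count such binomials up to sign.
\end{defn}

\begin{ex}
For $\C=\{0,1\}^3$, the quadratic $p_{110}-p_{100}p_{010}$ is indispensable. The cubic $p_{111}-p_{100}p_{010}p_{001}$ is not, since its fiber also contains $p_{110}p_{001}$.
\end{ex}

The number of indispensable binomials is at most $\gen(\C)$. Indeed, let $\mathfrak m$ be the ideal generated by the variables. Every generating set spans $I_\C/\mathfrak mI_\C$. The space $\mathfrak mI_\C$ is spanned by binomials whose terms lie in one fiber and share a variable, so the indispensable binomials are linearly independent modulo $\mathfrak mI_\C$.

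\begin{defn}
A \emph{face} of $\C$ is the set of nonzero codewords at which some linear function, nonnegative on $\C$, vanishes.
\end{defn}

If a monomial uses only variables from a face, then so does every monomial in its fiber. This use of faces is standard; see \cite{OHH,DO}. We also need three published results.

\begin{prop}[{\cite[Lemma 4.6 and Theorem 4.7]{St}}]\label{sturmfels}
Let $\Delta$ be the largest absolute value of a minor of the matrix whose columns are the codewords of $\C$. Every reduced Gr\"obner basis of $I_\C$ consists of binomials of degree at most $(n+1)|\C|\Delta$.
\end{prop}

The \emph{mixed discriminant} of $N\times N$ matrices $T_1,\dots,T_N$ is the coefficient of $t_1\cdots t_N$ in $\det(\sum t_iT_i)$. It is multilinear, and on positive semidefinite matrices it is monotone in each argument. If a random matrix has independent rows with second moment matrices $T_1,\dots,T_N$, then its expected squared determinant is their mixed discriminant. This follows by multilinearity from the case of rank one.

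\begin{prop}[\cite{Gu}]\label{gurvits}
If $T_1,\dots,T_N$ are positive semidefinite $N\times N$ matrices of trace $1$ whose sum is the identity, then their mixed discriminant is at least $N!/N^N$.
\end{prop}

\begin{prop}[\cite{Iw}]\label{iwaniec}
There is an absolute constant $C_0$ such that, for every integer $D\geq1$, any run of at least $C_0\log^2(2D)$ consecutive integers contains one coprime to $D$.
\end{prop}

\section{Main Results}

For $s\ge2$, let $\gen(n,s)$ be the maximum of $\gen(\C)$ over all codes with a well-formed realization by $n$ convex place fields whose boundaries meet pairwise in at most $s$ points.

\begin{thm}\label{main}
As $n\to\infty$, uniformly in $s\ge2$,
\[
\log\gen(n,s)=\frac{n^2}{4}\log\bigl(n\min\{s,n\}\bigr)+O(n^2\log\log n).
\]
The lower bound counts indispensable binomials, and for $s=2$ it is attained by unit discs. The upper bound holds for the size of every reduced Gr\"obner basis.
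\end{thm}

We start with the upper bound. The estimate for minors uses the packing argument behind spanning trees with few crossings \cite{CW}; see also \cite[Chapter 5]{Ma}.

\begin{prop}\label{upper}
Let $\mathcal G$ be a reduced Gr\"obner basis of $I_\C$, where $\C$ is any code on $n\ge3$ neurons. Then $|\mathcal G|\le n^{n^2/2}2^{O(n^2)}$. If $\C$ has a well-formed realization whose boundaries meet pairwise in at most $s\geq 2$ points, then also $|\mathcal G|\le(sn)^{n^2/4}(\log n)^{O(n^2)}$.
\end{prop}

\begin{proof}
Two leading monomials of $\mathcal G$ in the same fiber are coprime. Otherwise, cancelling a common variable would give two standard monomials in one fiber. So each fiber contributes at most $|\C|\le2^n$ elements. By Proposition~\ref{sturmfels}, at most $((n+1)2^n\Delta+1)^n$ fibers contribute. Hence $|\mathcal G|\le\Delta^n2^{O(n^2)}$, and Hadamard's inequality $\Delta\le n^{n/2}$ gives the first claim.

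For the second, any $r$ of the curves cut the plane into at most $1+r+s\binom r2\le sr^2$ regions, so any $r$ neurons show at most $sr^2$ patterns. Suppose that $j$ codewords, $2\le j\le n$, have pairwise Hamming distances at least $\delta$. Sample $r=\lceil2(n/\delta)\log n\rceil\le3(n/\delta)\log n$ neurons independently and uniformly. A given pair of the words agrees on the sample with probability at most $n^{-2}$, so some sample distinguishes all of them. Thus $j\le sr^2$, which gives
\[
\delta\le\delta_j:=3n\log n\,\sqrt{s/j}.
\]
Now take a square submatrix. While $j\ge2$ columns remain, choose two at distance at most $\delta_j$, replace one of them by their difference, and set it aside. The last column has at most $n\le\delta_1$ ones. Since every $\delta_j\ge1$, Hadamard's inequality gives
\[
\Delta\le\prod_{j=1}^n\delta_j^{1/2}\le(3\log n)^{n/2}(esn)^{n/4}.\qedhere
\]
\end{proof}

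For the lower bound, we spend almost all of the $n$ neurons on a linear system whose smallest nonzero integer solution has a very large entry $H$. We then want about $H^n$ indispensable binomials. The usual source of these is the Lawrence lifting \cite[Chapter 7]{St}, but it costs one further neuron for each free parameter and so loses a constant factor in the exponent. Instead, we write almost every unknown of the system as the sum of the weights of two nearby zones. The equations already present then do the work of the lifting, and the additional zones cost only $o(n)$ neurons.

We first describe the linear systems that we can draw. Coordinates in the plane are $(u,v)$, with $v$ vertical.

\begin{defn}
A \emph{block} is the set of points where finitely many vertical lines, its \emph{columns}, meet finitely many parallel nonvertical lines, its \emph{rows}. A \emph{frame} consists of
\begin{itemize}
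\item finitely many blocks in disjoint closed vertical strips, such that every row of a block passes strictly below all points of the other blocks, and
\item finitely many \emph{wires}, which are graphs of continuous piecewise linear functions $\R\to\R$ that miss the points of the blocks.
\end{itemize}
A \emph{break} is a value of $u$ at which some wire bends. We require that there be finitely many breaks, none on a column. A \emph{solution} is an assignment $\xi$ of integer weights to the points of the blocks that sums to zero on each row, on each column, and over the points above each wire.
\end{defn}

\begin{prop}\label{realize}
Suppose a frame has $W$ wires, $\rho$ rows and columns in total, and $q$ breaks. Then there is a code on at most $W+2\rho+q+8$ neurons with a face $\{c(X)\}$, indexed by the points $X$ of the frame, such that an integer weighting $\xi$ satisfies $\sum_X\xi(X)c(X)=0$ if and only if it is a solution. If $q=0$, the code has a well-formed realization by unit discs. If $q\ge1$, it has a well-formed convex realization whose boundaries meet pairwise in at most $2q$ points.
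\end{prop}

\begin{proof}
If $q=0$, first add a block consisting of one point $X_*$. Place it to the right of all blocks and above all rows and wires, and give it a very steep row of positive slope. Its weight is zero in every solution.

\emph{Step 1: the curves.} Surround each row and column by a thin closed band. Our curves are the wires, the two edges of each band, the vertical lines at the breaks, and four lines bounding a large axis-parallel box. Each point $X$ lies in a parallelogram $Q_X$, the intersection of its two bands. We take the bands so thin that $Q_X$ meets no curves other than its own four sides. Let $c(X)$ record the side of each curve on which $X$ lies. These words are distinct.

A weighting is an affine relation among the $c(X)$ exactly when it sums to zero on both sides of every curve. Comparing the two edges of each band shows that such a weighting is a solution. Conversely, the points on either side of a curve other than a wire form a union of rows or a union of columns. So every solution is an affine relation. This remains true if we complement any coordinates.

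Let $K$ be the number of blocks. Give each point of the plane a score by adding
\begin{itemize}
\item $1$ for each row band containing it;
\item $K$ for each block such that the point is on or above the lower edge of that block's lowest row band;
\item $K'$ for each column band containing it;
\item $K''$ for each of the four closed half-planes of the box containing it.
\end{itemize}
Here $K'>\rho+K^2$ and $K''>\rho+K^2+\rho K'$. The maximum can occur only inside the box and in a column band. In a column band of one block, the row bands of the other blocks lie below its lowest row band. There the first two contributions total $K^2+1$ on the $Q_X$. They total at most $(K-1)(K+1)$ below the block's lowest row band, and $K^2$ elsewhere. Thus the maximum score $f_0$ is attained exactly on $\bigcup Q_X$.

The indicator of a band is the sum of the indicators of two half-planes, minus $1$. So, up to a constant, the score is a positive combination of indicators of closed sides of our curves.

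\emph{Step 2: general position.} Let $u_1,\dots,u_q$ be the breaks, and apply the homeomorphism $(u,v)\mapsto(u,v+\kappa\sum_j|u-u_j|)$ with $\kappa$ large. Each nonvertical curve becomes the graph of a function $au+b+\sum_j\beta_j|u-u_j|$ with all $\beta_j\ge0$. Use coordinates $(u,v,h)$ on $\R^3$, and identify the plane $h=1$ with an open hemisphere by central projection. The line at the $j$th break extends to the zero set on the sphere of $F=\ell_j:=u-u_jh$. Every other curve extends to the zero set of a function
\[
F=L-\sum_j\beta_j|\ell_j|,\qquad L\text{ linear}.
\]
For a nonvertical curve $L=v-au-bh$, and for a vertical line all $\beta_j$ vanish. The signs of these functions define the score on the whole sphere. The four inequalities of the box force $h>0$, so the maximum is still attained only on $\bigcup Q_X$.

Replace the forms $\ell_j$ and $L$ by nearby generic linear forms, and consider the words realized by the sets $\{F>0\}$. Each side of a curve corresponds to $c_i$ or $1-c_i$, so the score gives an affine function $f$ of the word $c$. A strict violation of an inequality persists at nearby points and under small perturbations. By compactness, a sufficiently small perturbation therefore has $f<f_0$ outside given small neighborhoods of the $Q_X$. Near $Q_X$ only the coordinates of its four sides vary. Hence
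\begin{equation}\label{facecond}
f\le f_0\text{ on all realized words, with equality exactly at the }c(X).
\end{equation}

\emph{Step 3: the case $q\ge1$.} Once the signs of the $\ell_j$ are fixed, every $F$ is linear, and by genericity any three of these linear forms are independent. So the curves cross wherever they meet, and there are no triple points. Each zone is the intersection of the sphere with a convex cone other than a line, and is therefore connected.

A great circle meets each other curve at most twice, since every set $\{F>0\}$ is a convex cone. The curves that were nonvertical avoid small caps around $\pm P$, where $P=(0,1,0)$. Outside these caps the $\ell_j$ have only the $2q$ strict sign patterns that they had before the perturbation. Within one pattern, two curves are arcs of great circles in an open hemisphere and meet at most once. Thus any two curves meet at most $2q$ times.

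Negate the forms of vertical lines where necessary, so that $F(P)>0$ for all $F$. Each $F$ is now a minimum of linear forms that are positive at $P$. Stereographic projection from $-P$ therefore takes $\{F>0\}$ to an intersection of finitely many open discs containing the image of $P$. These sets are convex and form a well-formed realization. Add one large disc containing all their closures. Its neuron fires in every $c(X)$, so linear relations among the $c(X)$ are now the same as affine ones. Using this neuron in place of the constant term makes $f_0-f$ linear, and \eqref{facecond} gives the face.

\emph{Step 4: the case $q=0$.} Now every $F$ is linear. Choose signs so that $c(X_*)=0$. Then $f_0-f$ is linear, and the remaining $c(X)$ form a face. A linear relation among them becomes an affine relation when $X_*$ is given a suitable weight. It is then a solution, so this weight is zero. It remains to realize the code by unit discs.

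After a linear change of coordinates and positive scaling, the forms are $b_i\cdot z+h$ with $b_i,z\in\R^2$. By genericity, no two pairs of the $b_i$ span parallel or equal lines. Both constant words occur. Any other word $c$ occurs exactly when the half-circles
\[
\{z:|z|=1,\ (b_i-b_j)\cdot z>0\},\qquad c_i=1,\ c_j=0,
\]
have a common point, and their intersection is then an arc.

Take the unit discs centered at $\delta b_i$, for small $\delta>0$. The $i$th circle lies at distance $r_i(z)=1+\delta b_i\cdot z+O(\delta^2)$ from the origin in direction $z$. Any two of the circles cross twice, and $\{r_i>r_j\}$ is an arc that tends to the corresponding half-circle as $\delta\to0$. The limiting endpoints are distinct for distinct pairs $\{i,j\}$, so their cyclic order is unchanged for small $\delta$. Thus there are no triple points, and the set of directions with
\[
\max_{c_j=0}r_j(z)<\min_{c_i=1}r_i(z)
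\]
is an arc if $c$ is a codeword and is empty otherwise. The zone of $c$ is the region between these two radial graphs, so it is connected. The zones of the constant words are the intersection of the discs and the complement of their star-shaped union, which are also connected.
\end{proof}

Next we need wires that give a large determinant. Fix integers $w\ge2$ and $g\ge1$, and put
\[
G=\{0,\dots,w-1\}^2,\qquad N=gw^2.
\]
The Fourier estimate below is of a kind familiar from lower bounds for half-plane discrepancy and range searching \cite{Ch,Ma}. Proposition~\ref{gurvits} lets us control the slopes as well.

\begin{lem}\label{det}
There is an $N\times N$ matrix $A$, with columns indexed by $g$ copies of $G$, such that $|\det A|\ge(gw/330)^{N/2}$ and the following holds. On each copy of $G$, each row of $A$ is the indicator of the points above a line that misses $G$ and has slope in $(1,2)$. If $g=1$, the slope for the $i$th row can be taken to be $1+\gamma_i/N$ with $i-1<\gamma_i<i$.
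\end{lem}

\begin{proof}
Let $\chi_{a,b}\in\R^G$ be the indicator of $b<v-au\le b+\frac12$. For $1<a<2$ it vanishes unless $b\in[-2w,w]$. For $x\in\R^G$ put $\hat x(\omega)=\sum_{X\in G}x(X)e^{-2\pi i\omega\cdot X}$. For an interval $J\subseteq(1,2)$, let
\[
\Omega_J=\{(-a\theta,\theta):a\in J,\ |\theta|<1\},
\]
and let $T_J$ be the matrix of the quadratic form $\int_{\Omega_J}|\hat x|^2$. Since $\Omega_J$ has area $|J|$, the trace of $T_J$ is $w^2|J|$. Translating the lower triangle of $\Omega_{(1,2)}$ by $(-2,1)$ produces the parallelogram spanned by $(-1,0)$ and $(-1,1)$. This is a fundamental domain for $\Z^2$, so $T_{(1,2)}$ is the identity.

By Plancherel's theorem in the variable $b$,
\[
\int_J\int_\R(\chi_{a,b}\cdot x)^2\,db\,da
=\int_J\int_\R\frac{\sin^2(\pi\theta/2)}{\pi^2\theta^2}\,|\hat x(-a\theta,\theta)|^2\,d\theta\,da
\ge\frac1{\pi^2}\int_{\Omega_J}|\hat x|^2.
\]
Here we kept only $|\theta|<1$, where $|\sin(\pi\theta/2)|\ge|\theta|$ and the Jacobian $|\theta|$ is at most $1$. So if $(a,b)$ is uniform in $J\times[-2w,w]$, the second moment matrix of $\chi_{a,b}$ is at least $T_J/(3\pi^2w|J|)$.

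We now choose $N$ independent random rows. If $g=1$, the $i$th row is $\chi_{a,b}$ with $J=(1+\frac{i-1}N,1+\frac iN)$. The corresponding matrices $T_J$ satisfy the hypotheses of Proposition~\ref{gurvits}. If $g\ge2$, each row consists of $g$ independent vectors $\pm\chi_{a,b}$ with $J=(1,2)$ and independent uniform signs. Its second moment matrix is at least $1/(3\pi^2w)$ times the identity. In both cases the expected squared determinant is at least
\[
\frac{N!}{(3\pi^2w)^N}\ge\Bigl(\frac{gw}{3\pi^2e}\Bigr)^N.
\]
Fix an outcome that attains this bound. Each of its rows is the difference of two rows of the required kind, since a line that meets $G$ can be raised slightly. Expanding by multilinearity loses a factor of at most $2^N$ in the determinant, and $12\pi^2e<330$.
\end{proof}

A large determinant does not by itself force large integer solutions, because the maximal minors of a system may have a large common divisor. We remove this divisor by small shifts of the entries, a device also used in algorithms for integer matrices \cite{Sto}.

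\begin{lem}\label{primitive}
There is an absolute constant $C_1$ with the following property. Let $M$ be a nonsingular $N\times N$ integer matrix with entries of absolute value at most $E$, where $E\geq 3$. Then there are integers $\lambda_i,\mu_i$ of absolute value at most $C_1(N\log E)^3$ such that the solutions $y\in\Z^{N+1}$ of
\begin{equation}\label{feedback}
\sum_{j=1}^NM_{ij}y_j+\lambda_iy_i+\mu_iy_{i+1}=0\qquad(1\le i\le N)
\end{equation}
are the integer multiples of a vector $y^*$ with $|y^*_{N+1}|\ge|\det M|$.
\end{lem}

\begin{proof}
Start with $B=[M\mid0]$ and modify its rows in order. Let $D_i$ be the leading principal $i\times i$ minor, with $D_0=1$, and let $B_i$ be the upper left $i\times(i+1)$ submatrix. At step $i$ we make $D_i$ nonzero and $B_i\colon\Z^{i+1}\to\Z^i$ surjective, without decreasing $|D_N|$. Since $D_N$ is an affine function of each entry, each entry can be moved arbitrarily far in at least one direction without decreasing $|D_N|$. We always move in such a direction.

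The coefficient of the $(i,i)$ entry in $D_i$ is $D_{i-1}\ne0$. So adding some $\lambda_i\in\{0,\pm1\}$ to this entry makes $D_i\ne0$. Let $\alpha\in\Z^i$ be the vector of signed maximal minors of $B_{i-1}$, with $\alpha=(1)$ if $i=1$. Then $B_i$ sends $(\alpha,0)$ to $(0,\dots,0,\pm D_i)$. Since $B_{i-1}$ is surjective, $B_i$ also sends some integer vector $(\alpha',1)$ to a vector $(0,\dots,0,b)$. Adding $\mu_i$ to the $(i,i+1)$ entry replaces $b$ by $b+\mu_i$. By Proposition~\ref{iwaniec}, we can make this coprime to $D_i$ with $|\mu_i|\le C_0\log^2(2|D_i|)$. The image of $B_i$ then contains $(0,\dots,0,1)$ and projects onto $\Z^{i-1}$, so $B_i$ is surjective.

If the earlier shifts are at most $T=C_1(N\log E)^3$ in absolute value, then $|D_i|\le(N(E+T))^N$. For large $C_1$ this gives $|\mu_i|\le T$. At the end $B$ is surjective, so its signed maximal minors are coprime and their vector generates its kernel. The last of them is $\pm D_N$.
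\end{proof}

The shifts will cost about $N\log N$ neurons. To make this negligible, we apply $A$ many times in succession and shift only once. The following block holds the vectors to which $A$ is applied.

Let $\widehat G$ be the block with columns and rows at
\[
u\in\{0,\dots,w-1,R\},\qquad v\in\{0,\varepsilon,1,1+\varepsilon,\dots,w-1,w-1+\varepsilon,3R\},
\]
where $R>w^2$ is large and $\varepsilon>0$ is small. Each $X\in G$ has a \emph{twin} $X'=X+(0,\varepsilon)$. For a weighting $\xi$ of $\widehat G$ with zero row and column sums, put
\[
x(X)=\xi(X)+\xi(X'),\qquad m(X)=-\xi(X').
\]
The vectors $x,m\in\Z^G$ can be prescribed arbitrarily, and they determine $\xi$.

Order the points by the function $\psi=u+wv$, which is nonnegative and injective on $\widehat G$. Let $(Sx)_i$ be the sum of $x$ over the first $i$ points of $G$. On $g$ copies of $G$ we apply $S$ to each copy, so that $S$ is a unimodular $N\times N$ matrix. We use two kinds of lines across $\widehat G$.
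\begin{enumerate}
\item[(a)] For large $R$ and small $\varepsilon$, each line from Lemma~\ref{det} separates no twins, passes below the top row, and passes above the rest of the last column. The weight above it is then the sum of $x$ over the points of $G$ above it.
\item[(b)] If a line $\psi=\gamma>0$ misses $\widehat G$, we call the weight below it the \emph{probe} at level $\gamma$. The weight above it is the negative of the probe. For $i\le w^2$ and $i-1+w\varepsilon<\gamma<i$, the probe equals $(Sx)_i$. If $g=1$, we take $\varepsilon$ so small that $\gamma_i$ lies in this range.
\end{enumerate}

Now take $d+1$ \emph{layers}, each consisting of $g$ copies of $\widehat G$, with vectors $x^{(j)},m^{(j)}\in\Z^N$ for $0\le j\le d$. An \emph{auxiliary system} is a list of unknowns together with equations that each set a sum of signed unknowns equal to zero. Repeated terms are allowed, and each unknown may be declared equal to one probe of one copy of $\widehat G$. Its \emph{length} is the number of unknowns plus the number of terms.

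\begin{lem}\label{build}
Given $d\geq 1$ and an auxiliary system of length $\ell$, there is a frame containing affine images of the layers whose solutions correspond bijectively to the integer choices of $x^{(j)}$, $m^{(j)}$, and the unknowns that satisfy the auxiliary system and
\begin{equation}\label{chain}
Sx^{(j)}=Ax^{(j-1)}\qquad(1\le j\le d).
\end{equation}
For each unknown $z$, the frame has points of weights $z$ and $-z$. It has $dN+O(\ell)$ wires and $O(dgw+\ell)$ rows and columns. It has at most $2(d+1)g$ breaks, and none if $g=1$.
\end{lem}

\begin{proof}
A block that lies entirely on one side of a wire contributes nothing to that wire's equation. We use this throughout.

\emph{The auxiliary equations.} Choose distinct points of the arc $v=u^2$, $|u|<1/4$, one for each unknown and one for each equation. Very near each chosen point, on the vertical line through it, mark some points called \emph{ports}. An unknown $z$ gets two ports, labeled $z$ and $-z$. An equation gets one port for each term, labeled by that term. Through each port draw a row parallel to the tangent at the chosen point. Join each port of an equation, by a straight wire, to the port with the same label belonging to an unknown. By strict convexity, each row passes below all other groups of ports, and each wire contains only two ports. All these lines have slope less than $1$.

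At the very end of the construction, we replace each port by two points on its row, a common tiny horizontal distance to its left and right. Each group of ports then becomes a block with two columns. The two points of a port have opposite weights, and we call the left weight its \emph{value}. The column equations say that the values in each group sum to zero. A port contributes nothing to a wire that misses it. To a wire through it, the port contributes its value if the wire has greater slope than the row, and the negative of its value if the wire has smaller slope. A chord of the parabola has greater slope than the tangent at its left end and smaller slope than the tangent at its right end. So each wire drawn so far equates two values, and we obtain exactly the auxiliary equations.

\emph{The layers, when $g\ge2$.} Near further points $(u_0,u_0^2)$ of the parabola, with $u_0>1$, place the copies of $\widehat G$ by the maps
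\[
(u,v)\mapsto\bigl(u_0+\delta u,\ u_0^2+\delta(2u_0u+v)\bigr).
\]
For small $\delta>0$ the rows are close to tangents, so they pass below the other blocks. Choose disjoint vertical strips, one for all the ports and one for each copy. A wire can follow any prescribed line in each strip if we interpolate linearly between the strips. Where we prescribe nothing, it runs below all points. This uses at most $2(d+1)g$ breaks.

For each coordinate of \eqref{chain}, use a wire that follows the lines (a) in layer $j-1$ and the appropriate line (b) in layer $j$. For each unknown $z$ declared equal to a probe, use a wire that follows the line (b) of the probe and also a line of slope greater than $1$ that passes through the unknown's port $z$ and no other port.

\emph{The layers, when $g=1$.} We draw the same wires as straight lines, adding layers $0,\dots,d$ in turn. Before layer $j$ is added, all existing rows and wires have slope less than $1$, and layer $j-1$, if there is one, is in the standard position $\widehat G$. First draw the following new wires.
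\begin{itemize}
\item If $j\ge1$, draw the $N$ lines of Lemma~\ref{det}, which have slopes $1+\gamma_i/N$.
\item For each unknown $z$ declared equal to the probe of layer $j$ at level $\gamma$, draw the line of slope $1+\gamma/N$ through its port $z$. Adjust $\gamma$ slightly so that this line misses the other ports.
\end{itemize}
Then apply to the whole picture the affine map $(u,v)\mapsto(u',v')$ given by
\[
u'=u-T,\qquad u'+wv'=\frac NT(v-u),
\]
with $T$ large, and add layer $j$ in standard position. This map preserves vertical lines, the relation of lying above a line, and the order of slopes. It takes the line $v=au+b$ to the line
\begin{equation}\label{slopes}
\psi=N(a-1)+\frac NT\bigl((a-1)u'+b\bigr),\quad\text{of slope}\quad a'=-\frac1w+\frac{N(a-1)}{wT}.
\end{equation}

Let $T\to\infty$. Every earlier point has $u'\to-\infty$ and $v'\to+\infty$. So it lies to the left of and higher than all of layer $j$, and above the lines of Lemma~\ref{det} that will be drawn across layer $j$. Every earlier row or wire has $a<1$, so by \eqref{slopes} it passes below layer $j$. A new wire of slope $1+\gamma/N$ tends to the line $\psi=\gamma$, so it crosses layer $j$ as in (b). All slopes in the picture are again less than $1$.

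It remains to check that a wire from a port to layer $j$ does not separate the points of a layer $i<j$. By \eqref{slopes}, $a'>1$ implies $a>1$. So this wire has slope greater than $1$ in the coordinates in which layer $i$ is standard. In those coordinates the port is to the left of and higher than layer $i$, so the wire passes above that layer. Each wire therefore gives exactly its intended equation.
\end{proof}

We can now produce the indispensable binomials.

\begin{prop}\label{lower}
Let $w\ge2$, $g\geq 1$, $d\ge1$, and $N=gw^2$. There is a code on
\[
dN+O\bigl(N\log(dN)+dgw\bigr)
\]
neurons whose toric ideal has at least $(gw/330)^{(dN)^2/2}$ indispensable binomials. It has a well-formed convex realization whose boundaries meet pairwise in at most $4(d+1)g$ points. If $g=1$, it has a well-formed realization by unit discs.
\end{prop}

\begin{proof}
The entries of $AS^{-1}$ lie in $\{0,\pm1\}$, so those of $M=(AS^{-1})^d$ have absolute value at most $N^d$. Apply Lemma~\ref{primitive} to $M$. Introduce unknowns $y_1,\dots,y_{N+1}$ and $z_1,\dots,z_N$. Use probes to declare $(y_1,\dots,y_N)=Sx^{(0)}$ and $(z_1,\dots,z_N)=Sx^{(d)}$, and impose
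\[
z_i+\lambda_iy_i+\mu_iy_{i+1}=0\qquad(1\le i\le N).
\]
Together with \eqref{chain}, this is \eqref{feedback}. Write $x$ and $m$ for the concatenations of the $x^{(j)}$ and of the $m^{(j)}$. These have $Q=(d+1)N$ coordinates. Since $S$ is unimodular, the integer solutions so far are $(x,y)=t(x^*,y^*)$ with $t\in\Z$, for a fixed integer vector $x^*$, while $m$ is arbitrary.

Let $H$ be the largest absolute value of $y_{N+1}$ and of the entries of all the $Sx^{(j)}$ when $t=1$. Then
\[
H\ge|\det A|^d,\qquad |x^*(X)|\le2H\ \text{ for all }X.
\]
With at most one more probe we have an unknown equal to $\pm Ht$, and we use it to impose the single further equation
\begin{equation}\label{total}
\sum_Xm(X)=3QHt.
\end{equation}
The left side is the total weight of the points $(R,v+\varepsilon)$, $0\le v<w$, in all copies of $\widehat G$. Each of these $(d+1)gw$ weights is a difference of two probes, so \eqref{total} needs only $O(dgw)$ probes.

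The coefficients $\lambda_i$, $\mu_i$, and $3Q$ have size $(dN)^{O(1)}$. As in \cite{DO}, we multiply by each of them using its binary expansion and $O(\log(dN))$ doubling equations. This gives an auxiliary system of length $O(N\log(dN)+dgw)$. Lemma~\ref{build} and Proposition~\ref{realize} now give a code with the stated size and realization. It has a face whose integer relations $\xi$ correspond to the integer pairs $(t,m)$ satisfying \eqref{total}. The coordinates of $\xi$ include
\begin{equation}\label{coords}
Ht,\qquad -Ht,\qquad \xi(X)=tx^*(X)+m(X),\qquad \xi(X')=-m(X).
\end{equation}

Let $\xi$ correspond to a pair $(1,m)$ with $m(X)\ge2H$ for all $X$. Then $\xi(X)\ge0\geq\xi(X')$. Let $\xi^+$ and $\xi^-$ be its positive and negative parts. We claim that $p^{\xi^+}-p^{\xi^-}$ is indispensable. Every monomial in its fiber is supported on the face, so it has exponent $\xi^+-\eta$ for some relation $\eta\le\xi^+$. Let $\eta$ correspond to $(\tilde t,\tilde m)$. The first two coordinates in \eqref{coords} give $\tilde t\in\{0,1\}$.
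\begin{itemize}
\item If $\tilde t=0$, the coordinates at the twins $X'$ give $\tilde m\ge0$. By \eqref{total} its entries sum to zero, so $\tilde m=0$ and $\eta=0$.
\item If $\tilde t=1$, the coordinates at the points $X$ give $\tilde m\le m$. By \eqref{total} these vectors have the same sum, so $\tilde m=m$ and $\eta=\xi$.
\end{itemize}
The fiber is therefore $\{p^{\xi^+},p^{\xi^-}\}$, as claimed.

We may choose $Q-1$ entries of $m$ freely in $[2H,3H)$, since \eqref{total} then makes the last entry at least $3H$. The resulting binomials are distinct up to sign because all have $t=1$. Their number is $H^{Q-1}\ge|\det A|^{d\cdot dN}$, and Lemma~\ref{det} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound is Proposition~\ref{upper}. For the lower bound, let $n$ be large, put $\sigma=\min\{s,n\}$, and set
\[
d=\lceil\log^2n\rceil,\qquad g=\max\bigl\{1,\lfloor\sigma/\log^4n\rfloor\bigr\}.
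\]
Let $w$ be the largest integer with $dgw^2\le(1-C_2/\log n)n$, where $C_2$ is a constant. Then $w\ge\frac12\log n$, so $dN=(1-O(1/\log n))n$. The code of Proposition~\ref{lower} has
\[
dN\Bigl(1+O\Bigl(\frac{\log n}d+\frac1w\Bigr)\Bigr)
\]
neurons, which is at most $n$ for a suitable absolute $C_2$. Adding isolated unit discs brings the number to exactly $n$ and preserves the indispensable binomials. If $g=1$, as happens when $s=2$, all place fields are unit discs. If $g\ge2$, two boundaries meet in at most $4(d+1)g\le s$ points.

Finally, $gw=\sqrt{gN}\ge\sqrt{\sigma n}/(2\log^3n)$. So the logarithm of the number of indispensable binomials is at least
\[
\frac{(dN)^2}{2}\log\frac{gw}{330}\ge\frac{n^2}4\log(\sigma n)-O(n^2\log\log n).\qedhere
\]
\end{proof}

\begin{cor}\label{all}
The maximum of $\gen(\C)$ over all codes on $n$ neurons is $n^{(1/2+o(1))n^2}$. The same asymptotic formula holds for codes with a well-formed convex realization in the plane.
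\end{cor}

\begin{proof}
Combine the first part of Proposition~\ref{upper} with Theorem~\ref{main} for $s=n$.
\end{proof}

\section{Discussion}

We have seen that convexity, planarity, and well-formedness, the standing assumptions of \cite{HMO}, do not change the leading term of $\log\gen(\C)$ in the worst case. Restricting to unit discs only halves it. Since $n$ discs have at most $n^2-n+2$ zones, any test for piercing that first writes down a generating set of $I_\C$ takes, in the worst case, superexponential time in the number of codewords.

This obstacle does not affect the cubics themselves. The cubic
\[
p_{111w}p_{000v}^2-p_{100w}p_{010v}p_{001v},\qquad v,w\in\{0,1\}^{n-3},
\]
of \cite{HMO} lies in the toric ideal exactly when its five subscripts are codewords. It is specified by three neurons and two codewords, so all such cubics can be listed by checking at most $n^3|\C|^2$ candidates. The conditions of \cite{HMO} are therefore best checked directly on the code.

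Two questions remain. We do not know whether the error term in Theorem~\ref{main} can be reduced to $O(n^2)$. Also, our place fields are arranged with great care, and our bounds take effect only for large $n$. It would be interesting to know how many generators are needed when the place fields are chosen at random.

\end{document}
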